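# Rounding Errors in Zeroth Order Optimization are Removable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding is commonly held to limit the accuracy of zeroth order methods that evaluate the objective at real points. We show that for correctly rounded values the true limit is exponentially smaller than the rounding unit. Let a normalized analytic strongly convex function on $\mathbb R^n$ be observed only through its values rounded to a grid of spacing $\eta$. Under arbitrary errors of size $\eta$, the minimizer cannot be located better than to order $\eta$. Under rounding, the best attainable accuracy is $\exp(-(14\zeta(3)/\pi^2+o(1))/\eta)$, in every dimension. We also determine the cost. In the high-accuracy regime, $D$ bits of the minimizer take $\Theta(nD^2/\log(1/(\eta D)))$ evaluations, for deterministic and randomized algorithms alike. The complex-step oracle needs only $O(nD)$ evaluations on the same hard instances, so this quantifies what complex arithmetic buys. Finally, without convexity, rounded values of an analytic function that is not nearly constant simulate an oracle with exponentially more correct digits.

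## 1 Introduction

Consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x),\tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is convex and $f$ is known only through function values reported with resolution $\eta$. Except in Section 6, we take $\mathcal X=\mathbb R^n$.

Around a nondegenerate minimizer $x^\star$, the objective varies by less than $\eta$ on a ball of radius of order $\sqrt\eta$. Hence the textbook rule that function values locate a minimizer to about half the working digits [Pre+07, Chapter 10]. Higher-order differences improve the exponent, but their error bounds never fall below order $\eta$.

Jongeneel, Yue and Kuhn [JYK21] escape this limit by assuming that $f$ is analytic and can be evaluated at complex points. Their estimator is built from $\Im f(x+i\delta u)/\delta$ and involves no subtraction. This raises a basic question: *is the complex oracle needed?* How accurately, and at what cost, can an analytic function be minimized from rounded values at real points?

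Our answer uses a property that error bounds discard: rounding is monotone. Where the rounded value jumps, $f$ equals a known threshold exactly, and bisection locates the jump to any precision. A segment of unit length contains at least on the order of $1/\eta$ jumps, and analyticity turns each one into additional correct digits.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\log$ for the binary logarithm, and $e_1,\dots,e_n$ for the standard basis. We set $\Omega_\delta=\{x+iy:x,y\in\mathbb R^n,\ \|y\|<\delta\}$. Implicit constants are universal unless stated otherwise. A point is *$\epsilon$-accurate* if it is within distance $\epsilon$ of $x^\star$. Throughout,

$$D=\log\frac1\epsilon,\qquad \Lambda=\log\frac1{\eta D}.$$

### 1.1 Related work

With exact values, accelerated zeroth order methods use $O(n\sqrt\kappa D)$ evaluations at condition number $\kappa$ [NS17]. See [Dor+26; Wu+26] for recent lower bounds in that model. The complex step originates in numerical differentiation [LM67; ST98], and its use in optimization is analyzed in [JYK21; Jon21]. The last two works demonstrate the breakdown of particular real difference schemes.

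Numerical errors are usually modelled as arbitrary bounded perturbations; see the survey [BCS26]. The admissible error level is studied in [Bel+15; SV15; RL16; Pas+26]. For strongly convex objectives with smoothness of order $\beta$, Loginov et al. [Log+26] show that it scales as $\epsilon^{\beta/(\beta-1)}$. Analyticity cannot push it beyond order $\epsilon$. Indeed, the functions $\|x\|^2\pm\eta\sin x_1$ are both within $\eta$ of $\|x\|^2$, and their minimizers are of order $\eta$ apart.

The idea that threshold crossings are exact samples comes from signal processing, where it yields exponentially accurate analog-to-digital conversion [CDL07; MLO16]. This is the closest precedent for our estimator. We also borrow defect correction [Ste78] and the use of Blaschke products in optimal recovery [MR77]. We know of no earlier determination of the accuracy limit, or of the oracle complexity, of optimization below the rounding unit.

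### 1.2 Numerical considerations

We work under two assumptions.

**Assumption 1.1** (Smoothness). *For given $1\le\kappa\le M$ and $R\ge1$, the objective lies in the class $\mathcal F=\mathcal F(\kappa,M,R)$ of holomorphic functions on $\Omega_1$ that are real on $\mathbb R^n$ and satisfy*

$$I\preceq\nabla^2f(x)\preceq\kappa I\quad(x\in\mathbb R^n),\qquad\|\nabla^2f(z)\|\le M\quad(z\in\Omega_1),\qquad\|x^\star\|\le R.$$

This is a quantitative form of the holomorphic extension assumed in [JYK21]. A strong convexity modulus $\tau$ and a strip of width $\bar\delta$ reduce to it by scaling, which replaces $\eta$ by $\eta/(\tau\bar\delta^2)$ and $\epsilon$ by $\epsilon/\bar\delta$.

**Assumption 1.2** (Rounded oracle). *A known locally finite set of thresholds divides $\mathbb R$ into cells $[\theta,\theta')$ of length at most $\eta\le1/2$. Given a real point $x$, the oracle returns the cell containing $f(x)$.*

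*Uniform rounding* means that the thresholds are $(\mathbb Z+\frac12)\eta$. The rule for ties plays no role. Only cells in the range of queried values matter, so floating-point rounding is covered too.

The model requires the *final* value to be correctly rounded. It describes a simulator or instrument that reports fewer digits than it resolves. It does not describe a program whose internal errors are as large as $\eta$. We count oracle calls, and the optimizer itself computes exactly. Proposition 4.2 treats query points of limited precision.

**Contribution** We prove the following.

1. *Accuracy limit.* Under uniform rounding, the best attainable accuracy $\epsilon^\star$ satisfies $\ln(1/\epsilon^\star)=14\zeta(3)/(\pi^2\eta)+O(\ln(M/\eta))$ (Theorem 5.3). Values with $b$ fractional bits thus determine about $2.46\cdot2^b$ bits of the minimizer.
2. *Algorithm.* For $\log(nMR/\eta)\le D\le2^{-16}/\eta$, a deterministic method uses $O(nD^2/\Lambda+n\sqrt\kappa D\log^2(2nM))$ evaluations (Theorem 4.1). The second term is the exact-value rate up to logarithms. The first is the price of rounding, and it does not depend on $\kappa$.
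3. *Matching lower bound.* For $6\log(1/\eta)\le D\le2^{-16}/\eta$, every randomized algorithm needs $nD^2/(80\Lambda)$ evaluations (Theorem 5.1). This separates the complex-step oracle from all real methods.
4. *No convexity.* If $f$ is analytic and not nearly constant, $O(D^2)$ rounded evaluations give $D$ bits of any value $f(x)$, for $D$ up to order $1/\eta$ (Theorem 6.1).

**Structure** Section 2 collects tools and Section 3 constructs the estimator. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats non-convex and constrained problems. The Appendix records a known bound for inexact gradient methods.

## 2 Preliminaries

### 2.1 Notions from complex analysis

For $f\in\mathcal F$, real $x$ and real unit vectors $u,v$, Cauchy's estimate for $t\mapsto v^\mathsf T\nabla^2f(x+tu)u$ gives

$$|\partial_v\partial_u^jf(x)|\le(j-1)!\,M,\qquad j\ge1.\tag{2.1}$$

For holomorphic $h$, Cauchy's estimate on a bidisc of radii $\delta/2$ gives

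$$\sup_{\Omega_1}\|\nabla^2h\|\le4\delta^{-2}\sup_{\Omega_{1+\delta}}|h|.\tag{2.2}$$

The map $t\mapsto\tanh(\pi t/4)$ takes the strip $|\Im t|<1$ conformally onto the unit disc. By Jensen's formula, a bounded holomorphic function $F$ on this strip with distinct real zeros $s_j$ therefore satisfies

$$|F(0)|\le\sup|F|\cdot\prod_j\tanh(\pi|s_j|/4).\tag{2.3}$$

We will also use the weight $w(z)=1/(z^\mathsf Tz+12)$. For $z=x+iy\in\Omega_2$,

$$\|z\|\,|w(z)|\le\frac{\sqrt{\|x\|^2+4}}{\|x\|^2+8}\le\frac14.\tag{2.4}$$

### 2.2 Interpolation inequalities

If $t_1,\dots,t_k\in\mathbb C$ satisfy $|t_j-t_l|\ge s|j-l|$, then

$$\sum_{j=1}^k\prod_{l\ne j}\frac1{|t_j-t_l|}\le\sum_{j=1}^k\frac{s^{1-k}}{(j-1)!(k-j)!}=\frac{(2/s)^{k-1}}{(k-1)!}\le\Big(\frac{2e}{sk}\Big)^{k-1}.\tag{2.5}$$

**Lemma 2.1** (Differentiating an interpolant). *Let $k\ge3$ and $b\le1$. Consider node vectors $\mathbf t\in[0,b]^k$ with $|t_j-t_l|\ge b|j-l|/(8k)$.*

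*(i) Every polynomial $p$ of degree less than $k$ satisfies $|p'(0)|\le64^kb^{-1}\max_j|p(t_j)|$.*

*(ii) Let $f\in\mathcal F$ and fix a unit vector $u$. Let $q$ be the polynomial of degree less than $k$ that interpolates $\varphi(t)=f(x+tu)$ at $\mathbf t$. Then $E(x,\mathbf t)=q'(0)-\varphi'(0)$ satisfies*

$$|E(x,\mathbf t)|\le Mb^{k-1},\qquad|E(x,\mathbf t)-E(x',\mathbf t')|\le3Mb^{k-2}\big(\|x-x'\|+\|\mathbf t-\mathbf t'\|_\infty\big).$$

*Proof.* The numerator of each Lagrange basis polynomial has derivative at most $(k-1)b^{k-2}$ in modulus at $0$. By (2.5), part (i) holds with constant $(k-1)(16e)^{k-1}/b\le64^k/b$.

For (ii), put $\omega(t)=\prod_j(t-t_j)$. Differentiating the interpolation remainder gives, in terms of divided differences,

$$-E=\varphi[\mathbf t,0]\,\omega'(0)+\varphi[\mathbf t,0,0]\,\omega(0).$$

By the Hermite–Genocchi formula [dB05], a divided difference of order $j$ is an average of $\varphi^{(j)}/j!$ over convex combinations of its nodes. By (2.1), for $j\in\{k,k+1\}$ it is bounded by $M/(j(j-1))$. It is also $(M/j)$-Lipschitz in $(x,\mathbf t)$ for the stated norm.

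Moreover, $|\omega(0)|\le b^k$ and $|\omega'(0)|\le kb^{k-1}$, with respective Lipschitz constants $kb^{k-1}$ and $k(k-1)b^{k-2}$. Both claims follow by multiplying these bounds. □

### 2.3 Volume inequalities

**Lemma 2.2** (Rogers–Shephard [RS57; RS58]). *Let $P\subset\mathbb R^n\times\mathbb R^m$ be a convex body, $Z$ its projection onto $\mathbb R^n$, and $P_a$ its fibre over $a\in Z$. Then*

$$\operatorname{vol}_n(Z)\operatorname{vol}_m(P_a)\le\binom{n+m}{n}\operatorname{vol}(P),\qquad\operatorname{vol}_n(Z-Z)\le4^n\operatorname{vol}_n(Z).$$

## 3 A level-crossing oracle

A finite difference fixes the points and measures the values. We fix the values and measure the points. Set

$$r=\sqrt{8\eta},\qquad a_l=r\sqrt l,\qquad W_j=[a_{3j-2},a_{3j}],\qquad b_k=2r\sqrt k.$$

Each window $W_j$ has length less than $r$. Points $t_j\in W_j$, $j\le k$, lie in $[r,b_k]$ and satisfy $|t_j^2-t_l^2|\ge r^2|j-l|$. Hence they meet the separation condition of Lemma 2.1 with $b=b_k$.

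**Definition 3.1** (Stencil). A *stencil of order $K$ at $\bar x$* consists of the following data for each coordinate $m$:

- a direction $u\in\{\pm e_m\}$ such that the cell of $f(\bar x+ru)$ is not below that of $f(\bar x-ru)$;
- thresholds $\theta_1,\dots,\theta_K$, where $\theta_j$ is the upper endpoint of the cell of $f(\bar x+a_{3j-1}u)$.

Building a stencil takes $n(K+2)$ evaluations. We write $\varphi_x(t)=f(x+tu)$, suppressing $m$, and define

$$\rho=\frac r{64M\sqrt K},\qquad\mathcal B=\{x\in\mathbb R^n:\|x-x^\star\|\le\rho\}.$$

**Lemma 3.2** (Stability of crossings). *Let $f\in\mathcal F$. Suppose that $x=\bar x$, or that $x,\bar x\in\mathcal B$. Then $\varphi_x'(t)\ge t/2$ for $t\ge r$, and each $W_j$, $j\le K$, contains a unique $t_j(x)$ with $\varphi_x(t_j(x))=\theta_j$. If $\bar x\in\mathcal B$, then $t_j$ is $4M$-Lipschitz on $\mathcal B$.*

*Proof.* The choice of $u$ gives $\varphi_{\bar x}(r)-\varphi_{\bar x}(-r)\ge-\eta$. Strong convexity gives $\varphi_{\bar x}(-r)\ge\varphi_{\bar x}(r)-2r\varphi_{\bar x}'(r)+2r^2$. Thus $\varphi_{\bar x}'(t)\ge t-r/16\ge t/2$ for $t\ge r$. Consequently $\varphi_{\bar x}$ rises by at least $r^2/4=2\eta$ on each $[a_l,a_{l+1}]$, $l\ge1$, and

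$$\varphi_{\bar x}(a_{3j-2})\le\theta_j-\eta,\qquad\varphi_{\bar x}(a_{3j})\ge\theta_j+\eta.\tag{3.1}$$

This settles the case $x=\bar x$.

Now let $x,\bar x\in\mathcal B$. Then $|\varphi_x'-\varphi_{\bar x}'|\le2M\rho\le r/32$, so the slope bound persists. For $x,x'\in\mathcal B$ and $t\ge r$,

$$|\varphi_x(t)-\varphi_{x'}(t)|\le M(\rho+t)\|x-x'\|\le2Mt\|x-x'\|.\tag{3.2}$$

For $t\le b_K$ this is at most $4Mb_K\rho=\eta$. By (3.1), the crossing stays in $W_j$.

Finally, if $t=t_j(x)\le t'=t_j(x')$, then

$$\tfrac t2(t'-t)\le\varphi_{x'}(t')-\varphi_{x'}(t)=\varphi_x(t)-\varphi_{x'}(t),$$

and (3.2) gives the Lipschitz bound. □

Since $\varphi_x$ increases on $W_j$, one rounded value tells on which side of $t_j(x)$ a trial point lies. Given an order $k\le K$ and a tolerance $\gamma$, we find by bisection points $\hat t_j\in W_j$ with $|\hat t_j-t_j(x)|\le\gamma$ for $j\le k$. Let $p$ be the polynomial of degree less than $k$ with $p(\hat t_j)=\theta_j$. Our gradient estimator is

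$$g_k(x;\gamma)=\sum_{\text{coordinates}}p'(0)\,u.\tag{3.3}$$

Its key property is that, near $x^\star$, its bias is almost constant.

**Proposition 3.3** (Gradient approximation quality). *Let $f\in\mathcal F$, $3\le k\le K$ and $b_K\le1$.*

*(i) If $x=\bar x$, then*

$$\|g_k(x;\gamma)-\nabla f(x)\|\le\sqrt nM\Big(b_k^{k-1}+64^k\big(1+\|x-x^\star\|/r\big)\gamma\Big).$$

*(ii) If $\bar x\in\mathcal B$, there is a vector $\beta_k$ with $\|\beta_k\|\le\sqrt nMb_k^{k-1}$ such that, for all $x\in\mathcal B$ and $\gamma>0$,*

$$\|g_k(x;\gamma)-\nabla f(x)-\beta_k\|\le\sqrt n\Big(15M^2b_k^{k-2}\|x-x^\star\|+3M\,64^k\gamma\Big).$$

*Proof.* On $[0,b_k]$ we have $|\varphi_x'|\le M(b_k+\|x-x^\star\|)$. Apply Lemma 2.1(i) to the difference between $p$ and the interpolant of $\varphi_x$ at $\hat{\mathbf t}$. This gives

$$|p'(0)-\varphi_x'(0)-E(x,\hat{\mathbf t})|\le64^kM\big(1+\|x-x^\star\|/b_k\big)\gamma.$$

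Together with Lemma 2.1(ii), this proves (i).

For (ii), set $\beta_k=\sum E(x^\star,\mathbf t(x^\star))u$. Lemma 3.2 gives $\|\hat{\mathbf t}-\mathbf t(x^\star)\|_\infty\le\gamma+4M\|x-x^\star\|$. Now use the Lipschitz bound for $E$ and $\|x-x^\star\|\le b_k$. □

## 4 Strongly convex optimization

A gradient with $D$ correct bits needs about $D/\Lambda$ crossings per coordinate, each located to about $D$ bits. We can afford this cost only a constant number of times in the whole run. We therefore use a low-order estimator in every iteration and subtract its bias. The bias is a telescoping sum whose higher-order terms need refreshing only rarely.

Define

$$\nu=\lceil\log(nM^3)\rceil+20,\qquad k_0=\max\{6,\lceil16\nu/\Lambda\rceil\},\qquad k_\ell=2^\ell k_0,\qquad T_\ell=\lfloor\Lambda k_{\ell-1}/32\rfloor.$$

Let $J\ge0$ be minimal with $\Lambda k_J\ge16D$. Put $K=k_J$, $d_s=2^{-s}R$ and $S=\lceil\log(R/\epsilon)\rceil$. The radius $\rho$ refers to this $K$.

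> **Algorithm 1** Level-crossing zeroth order optimization
>
> Set $x_0=0$. For $s=0,\dots,S-1$, obtain $x_{s+1}$ by running the accelerated method of Lemma A.1 from $x_s$, with gradients supplied as follows. Output $x_S$.
>
> **Coarse stage** ($6Md_s>\rho$). For a request at $y$, build a stencil of order $k_0$ at $y$. Return $g_{k_0}(y;64^{-k_0}2^{-\nu}\min\{d_s,r\})$.
>
> **Fine stage** ($6Md_s\le\rho$). At the first fine stage $s_0$, build a stencil of order $K$ at $x_{s_0}$ and keep it from then on. Write $G_k^h(y)=g_k(y;64^{-k}2^{-h}d_s)$.
>
> 1. At the start of the stage, for each $1\le\ell\le J$ such that $T_\ell$ divides $s-s_0$, set $c_\ell=G_{k_\ell}^h(x_s)-G_{k_{\ell-1}}^h(x_s)$ with $h=\nu+2T_\ell$.
> 2. For a request at $y$, return $G_{k_0}^\nu(y)+\sum_{\ell=1}^Jc_\ell$.
>
> In fine stages, bisections are warm-started. If the same estimator was last computed in stage $s'$, search the part of $W_j$ within $49M^2d_{s'}$ of the previous node.

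**Theorem 4.1** (Complexity of Algorithm 1). *Let Assumptions 1.1 and 1.2 hold, and let $\log(nMR/\eta)\le D\le2^{-16}/\eta$. Then Algorithm 1 returns an $\epsilon$-accurate point after*

$$O\Big(\frac{nD^2}\Lambda+n\sqrt\kappa\,D\log^2(2nM)\Big)\tag{4.1}$$

*evaluations.*

*Proof.* **Parameters.** The hypotheses give $16\le\Lambda\le D$, $k_0\le\nu\le3D$ and $S=O(D)$. They also give

$$K\le\max\{32D/\Lambda,\ 6+16\nu/\Lambda\}\le54D/\Lambda.$$

Hence $b_K^2=32\eta K\le108\cdot2^{-\Lambda}\le2^{-\Lambda/2}$, and

$$b_k^{k-3}\le2^{-\Lambda k/8},\qquad6\le k\le K.\tag{4.2}$$

We show by induction over the requests that every gradient supplied in stage $s$ has error at most $d_s/72$. By Lemma A.1 and the induction hypothesis, $\|x_s-x^\star\|\le d_s$ and the current request satisfies $\|y-x^\star\|\le6Md_s$. Completing the induction therefore proves $\|x_S-x^\star\|\le\epsilon$.

**Coarse stages.** Since $2r\sqrt K\le1$, we have

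$$d_s>\frac r{384M^2\sqrt K}\ge\frac{r^2}{192M^2}.\tag{4.3}$$

By (4.2), the first term in Proposition 3.3(i) is at most

$$4\sqrt nMr^2k_02^{-\Lambda k_0/8}\le768\sqrt nM^32^{-\Lambda k_0/16}d_s\le2^{-10}d_s.$$

The second term is at most $7\sqrt nM^22^{-\nu}d_s\le2^{-17}d_s$. Their sum is below $d_s/72$.

**Fine stages.** The base point of the stencil and all requests lie in $\mathcal B$. Proposition 3.3(ii) and (4.2) show that, for $h\le\Lambda k/8$,

$$\|G_k^h(y)-\nabla f(y)-\beta_k\|\le93\sqrt nM^32^{-h}d_s\le2^{\nu-13-h}d_s.\tag{4.4}$$

Every call in the algorithm meets the condition on $h$, because $\nu\le\Lambda k_0/16$ and $2T_\ell\le\Lambda k_{\ell-1}/16$.

The vector $c_\ell$ used in stage $s$ was computed in a stage $s'>s-T_\ell$. The gradient cancels in its definition, so (4.4) gives

$$\|c_\ell-(\beta_{k_\ell}-\beta_{k_{\ell-1}})\|\le2^{-12-2T_\ell}d_{s'}\le2^{-12-T_\ell}d_s.$$

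The $T_\ell$ are distinct positive integers, so these errors sum to at most $2^{-12}d_s$. The biases telescope to $\beta_K$, and

$$\|\beta_K\|\le2^{\nu-20-\Lambda K/8}\le2^{-20}\epsilon\le2^{-20}d_s.$$

The total error is at most $(2^{-13}+2^{-12}+2^{-20})d_s<d_s/72$.

The warm starts are valid. By Lemma 3.2, a crossing has moved by at most $4M\cdot12Md_{s'}$ since the previous call, and the previous tolerance was at most $d_{s'}$. This completes the induction.

**Cost.** Each stage makes at most $8\sqrt\kappa$ requests. In a coarse stage, one crossing costs $O(\nu+\max\{0,\log(r/d_s)\})$ evaluations. By (4.3), these quantities sum over the coarse stages to

$$O\big(\nu S+(\nu+\log K)^2\big)=O(\nu D).$$

The coarse stages therefore cost $O(n\sqrt\kappa\,k_0\nu D)$.

In the fine stages, the first computation of each estimator costs $O(D)$ per crossing. Including the stencil, this is $O(nKD)$ in total. A warm-started call to $G_k^h$ after $T$ stages costs $O(\nu+T+k+h)$ per crossing.

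For step 2 this is $O(\nu)$, so step 2 costs $O(n\sqrt\kappa\,k_0\nu D)$ in total. For $c_\ell$ it is $O(T_\ell)$, and there are at most $S/T_\ell$ warm-started refreshes. Level $\ell$ thus costs $O(nk_\ell D)$, and all levels together cost $O(nKD)$. Now (4.1) follows from $K=O(D/\Lambda)$ and $k_0\le\nu$. □

Accuracy below $\eta$ calls for query points with extra digits. Accuracy of order $\eta$ needs neither extra digits nor analyticity.

**Proposition 4.2** (Full working accuracy). *Let $f\in C^2(\mathbb R^n)$ have an $L_2$-Lipschitz Hessian, with $I\preceq\nabla^2f\preceq\kappa I$ and $\|x^\star\|\le R$. Let Assumption 1.2 hold with $\eta\le c/(n\kappa^3)$ for a small universal $c$. Then $O(n\sqrt\kappa\log(R/\eta)\log(1/\eta))$ evaluations at points of $\eta\mathbb Z^n$ yield an $O(\sqrt n(\kappa+L_2)\eta)$-accurate point.*

*Proof.* Round $r$ up to a multiple of $\eta$, and round each request $y$ to a nearest grid point $x$. Choose directions as in Definition 3.1. As in Lemma 3.2, $\varphi_x'(t)\ge t/2$ for $t\ge r$. Each interval $[(2j-1)r,2jr]$, $j=1,2,3$, therefore contains a crossing of the first threshold above $\varphi_x((2j-1)r)$. Bisection on the grid locates it within $\eta$.

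The three nodes are $r$-separated, so the weights in $p'(0)$ are $O(1/r)$. Let $q$ be the quadratic interpolant of the exact values at these nodes. By Rolle's theorem, both $\varphi_x'-q'$ and $\varphi_x''-q''$ vanish somewhere in $[0,6r]$. Hence $|\varphi_x'(0)-q'(0)|\le36L_2r^2$. Including the rounding of $y$, the gradient error is

$$O\Big(\sqrt n\big[(\kappa+L_2)\eta+\kappa\sqrt\eta\,\|y-x^\star\|\big]\Big).$$

For $\|y-x^\star\|\le6\sqrt\kappa d$, this is at most $d/72$ as long as $d$ exceeds a large multiple of $\sqrt n(\kappa+L_2)\eta$. Restart Lemma A.1 until $d$ reaches that level. □

Under arbitrary errors of size $\eta$, accuracy on this class cannot be better than order $\eta^{2/3}$, as the pair $x^2\pm\eta\sin(\eta^{-1/3}x)$ shows.

## 5 Lower bounds

### 5.1 The cost of staying real

**Theorem 5.1** (Oracle complexity). *Consider uniform rounding, and let $6\log(1/\eta)\le D\le2^{-16}/\eta$. Suppose that a randomized algorithm makes at most $N$ evaluations and, for every $f\in\mathcal F(3,3,1)$, is $\epsilon$-accurate with probability at least $1/2$. Then*

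$$N\ge\frac{nD^2}{80\Lambda}.$$

We encode a vector polynomial $A$ in the level sets of $f$, so that the minimizer reveals $A(0)$. We then show that threshold information cannot locate $A(0)$ without also locating every other coefficient.

*Proof.* The hypotheses imply $\Lambda\ge16$ and $D\ge128$. Set

$$K=\Big\lceil\frac D{8\Lambda}\Big\rceil,\quad\alpha=\sqrt\epsilon\le\eta,\quad\sigma(y)=\frac y{y+12},\quad\theta_j=(j-\tfrac12)\eta,\quad\sigma_j=\sigma(\theta_j).$$

As $\theta_K\le1$, for $1\le j,l\le K$ we have

$$\frac{|j-l|\eta}{15}\le|\sigma_j-\sigma_l|\le\frac{|j-l|\eta}{12},\qquad\sigma_j\ge\frac{j\eta}{26}.\tag{5.1}$$

**Step 1: the hard family.** Let $\mathcal A$ be the set of polynomials $A(\sigma)=\sum_{k<K}A_k\sigma^k$, $A_k\in\mathbb R^n$, with $\|A(\sigma_j)\|\le\epsilon^{3/4}$ for $j=1,\dots,K$. For complex $|\sigma|\le1$, Lagrange's formula, (2.5) and (5.1) give

$$\|A(\sigma)\|\le\epsilon^{3/4}\Big(\frac{60e}{\eta K}\Big)^{K-1}\le\epsilon^{3/4}2^{2\Lambda(K-1)}\le\alpha.$$

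Here we used $60e/(\eta K)\le480e\Lambda2^\Lambda\le2^{2\Lambda}$.

For $z\in\Omega_2$, put $H(y,z)=w(z)z^\mathsf TA(\sigma(y))$. By (2.4), $|H|\le\alpha/4$ when $\Re y\ge-6$. Hence $|\partial_yH|\le\alpha/4$ when $\Re y\ge-5$. The map $y\mapsto z^\mathsf Tz+H(y,z)$ is therefore a contraction of the half-plane $\Re y\ge-5$. Define $f_A(z)$ as its fixed point:

$$f_A(z)=z^\mathsf Tz+w(z)\,z^\mathsf TA\big(\sigma(f_A(z))\big).\tag{5.2}$$

As the uniform limit of the iterates started at $z^\mathsf Tz$, the function $f_A$ is holomorphic on $\Omega_2$ and real on $\mathbb R^n$. Moreover $|f_A-z^\mathsf Tz|\le\alpha/4$, so (2.2) gives $\|\nabla^2f_A-2I\|\le\alpha$ on $\Omega_1$.

From (5.2), $f_A(0)=0$ and $\nabla f_A(0)=A_0/12$. Thus the minimizer satisfies $\|x_A^\star\|\le\alpha/12$, and $f_A\in\mathcal F(3,3,1)$. The Hessian bound also gives $\|2x_A^\star+A_0/12\|\le\alpha\|x_A^\star\|\le\epsilon/12$. Consequently, an $\epsilon$-accurate output $\hat x$ satisfies

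$$\|A_0+24\hat x\|\le25\epsilon.\tag{5.3}$$

**Step 2: what a transcript reveals.** For real $x$, the value $f_A(x)$ lies within $\eta/4$ of $\|x\|^2$. This interval contains at most one threshold, and such a threshold is some $\theta_j$ with $j\ge1$. Since $y-H(y,x)$ is strictly increasing in $y$,

$$f_A(x)\ge\theta_j\iff\|x\|^2+w(x)\,x^\mathsf TA(\sigma_j)\ge\theta_j.$$

So each query has at most two possible answers, and an informative answer restricts a single vector $A(\sigma_j)$ to a half-space.

Draw $A$ uniformly from $\mathcal A$, and fix a random seed for which the success probability is at least $1/2$. The transcripts partition $\mathcal A$ into at most $2^N$ sets of the form

$$P=\{A:\deg A<K,\ A(\sigma_j)\in C_j\text{ for all }j\ge1\},\qquad C_j\subseteq\mathbb R^n\text{ convex}.\tag{5.4}$$

**Step 3: the constant coefficient controls all others.** Let $Z=\{A_0:A\in P\}$. Suppose that $A,A'\in P$ have the same coefficients of degree less than $k$. Then

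$$V(\sigma)=\big(A(\sigma)-A'(\sigma)\big)\prod_{l=1}^k\Big(1-\frac{\sigma_l}\sigma\Big)$$

is a polynomial of degree less than $K$. At every $\sigma_j$ the product lies in $[0,1]$. Hence the two polynomials $(A+A'\pm V)/2$ take values at $\sigma_j$ on the segment between $A(\sigma_j)$ and $A'(\sigma_j)$. By (5.4), both belong to $P$. Therefore

$$V(0)=(-1)^k\sigma_1\cdots\sigma_k\,(A_k-A_k')\in Z-Z.$$

Once the earlier coefficients are fixed, $A_k$ thus ranges within a translate of $(Z-Z)/(\sigma_1\cdots\sigma_k)$. Fubini's theorem gives

$$\operatorname{vol}(P)\le\prod_{k=0}^{K-1}\frac{\operatorname{vol}_n(Z-Z)}{(\sigma_1\cdots\sigma_k)^n}.$$

Let $v_n$ be the volume of the unit ball. The Vandermonde determinant gives

$$\operatorname{vol}(\mathcal A)=(v_n\epsilon^{3n/4})^K\prod_{k=0}^{K-1}\prod_{j=1}^k(\sigma_{k+1}-\sigma_j)^{-n}.$$

By (5.1), $\prod_{j\le k}(\sigma_{k+1}-\sigma_j)/\sigma_j\le(13/6)^k\le3^K$. Hence

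$$\frac{\operatorname{vol}(P)}{\operatorname{vol}(\mathcal A)}\le\Big(\frac{3^{nK}\operatorname{vol}_n(Z-Z)}{v_n\epsilon^{3n/4}}\Big)^K.\tag{5.5}$$

**Step 4: counting.** Call $P$ *good* if it has positive volume and conditional success probability at least $1/4$. The good sets have total probability at least $1/4$. The output is constant on $P$, so for a good set (5.3) implies

$$\tfrac14\operatorname{vol}(P)\le v_n(25\epsilon)^n\sup_a\operatorname{vol}_{nK-n}(P_a),$$

where $P_a$ is the fibre on which $A_0=a$. For $K=1$, a point has volume one.

Apply Lemma 2.2 to the closure of $P$, and use $\binom{nK}n\le(eK)^n$. This gives $\operatorname{vol}_n(Z)\le4v_n(25eK\epsilon)^n$, and then $\operatorname{vol}_n(Z-Z)\le v_n(400eK\epsilon)^n$. By (5.5), a good set has probability at most

$$\big(400eK3^K\epsilon^{1/4}\big)^{nK}\le\epsilon^{nK/8}.$$

The last inequality uses $K\le1+D/128$ and $D\ge128$. Therefore $2^N\epsilon^{nK/8}\ge1/4$, and

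$$N\ge\frac{nKD}8-2\ge\frac{nKD}{10}\ge\frac{nD^2}{80\Lambda}.\qquad\square$$

**Corollary 5.2** (Tight complexity). *Consider uniform rounding with $\kappa\ge3$. Let $D$ satisfy the hypotheses of Theorems 4.1 and 5.1, and let $D\ge\sqrt\kappa\,\Lambda\log^2(2nM)$. Then the deterministic and randomized complexities over $\mathcal F$ are both $\Theta(nD^2/\Lambda)$.*

We can now compare the real and complex oracles in the same floating-point system, with spacing $\eta$ on $[1,2)$ and unbounded exponent range. Adding $3/2$ to each $f_A$ transfers Theorem 5.1 to this system. Indeed, the proof only needs the first $K$ thresholds above the minimum to be equally spaced, and the later ones to be at least $\eta$ apart.

The complex oracle instead returns $\Im f(y+i\delta e_m)$ with relative error at most $\eta$. So $n$ complex steps give the gradient with error at most $\eta\|\nabla f(y)\|+\sqrt nM\delta$. If $\eta\le\kappa^{-3/2}/500$, this meets the tolerance of Lemma A.1 for small $\delta$, and $O(n\sqrt\kappa\log(R/\epsilon))$ evaluations suffice. On $\mathcal F(3,3,1)$, the complex step therefore beats every real method by a factor $\Omega(D/\Lambda)$.

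### 5.2 The accuracy limit

Let $\epsilon^\star$ be the infimum of all $\epsilon$ for which some deterministic algorithm, on every $f\in\mathcal F$, stops after finitely many evaluations with an $\epsilon$-accurate point.

**Theorem 5.3** (Sharp accuracy limit). *Consider uniform rounding with $\kappa\ge3$. Then, uniformly in $n$ and $R$,*

$$\ln\frac1{\epsilon^\star}=\frac{14\zeta(3)}{\pi^2\eta}+O\Big(\ln\frac M\eta\Big).$$

*Proof.* The function $\psi(v)=-\ln\tanh\sqrt v$ is decreasing and has a logarithmic singularity at $0$. From $-\ln\tanh t=2\sum_{k\text{ odd}}e^{-2kt}/k$ we get

$$\int_0^\infty\psi(v)\,dv=\sum_{k\text{ odd}}k^{-3}=\frac{7\zeta(3)}8.$$

Comparing sums with integrals gives, for $\lambda\in\{-\frac12,1\}$ and $0<h\le1$,

$$2\sum_{j\ge1}\psi\big((j+\lambda)h\big)=\frac{7\zeta(3)}{4h}+O\Big(\ln\frac2h\Big).\tag{5.6}$$

**Attainability.** Fix a dense sequence of query points. Call $g\in\mathcal F$ *compatible* with $f$ if, at each of these points, its value lies in the closure of the cell of $f$. At any point where $f$ equals a threshold and $\nabla f\ne0$, there are query points arbitrarily close with values on either side of the threshold. By continuity, $g=f$ at that point.

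Let $u$ be a unit vector and put $\chi(t)=(g-f)(x_f^\star+tu)$. Since $f(x_f^\star+tu)-f(x_f^\star)\ge t^2/2$, the $j$th threshold strictly above $f(x_f^\star)$ is attained at points $t_{-j}<0<t_j$ with $|t_{\pm j}|\le\sqrt{2j\eta}$. These points are zeros of $\chi$.

By Rolle's theorem, $\chi'$ has distinct zeros $s_0$ and $s_{\pm j}$, $j\ge1$, with $|s_0|\le1$ and $|s_{\pm j}|\le\sqrt{2(j+1)\eta}$. Since $|\chi''|\le2M$ on the strip, $\chi'(t)/(t-s_0)$ is bounded there by $2M$. Applying (2.3) gives

$$|\langle\nabla g(x_f^\star),u\rangle|=|\chi'(0)|\le\bar\epsilon:=2M\prod_{j\ge1}\tanh^2\Big(\frac\pi4\sqrt{2(j+1)\eta}\Big).$$

Strong convexity then yields $\|x_g^\star-x_f^\star\|\le\bar\epsilon$.

Now query the sequence in order. Stop once the minimizers of all members of $\mathcal F$ consistent with the answers form a set of diameter at most $3\bar\epsilon$, and output one of them.

Suppose that this never happens. Then there are functions $g_m\in\mathcal F$, consistent with the first $m$ answers, whose minimizers are more than $3\bar\epsilon/2$ from $x_f^\star$. They are locally uniformly bounded on $\Omega_1$. By Montel's theorem, a subsequence converges to some $g\in\mathcal F$. This $g$ is compatible with $f$, and $\|x_g^\star-x_f^\star\|\ge3\bar\epsilon/2$, a contradiction.

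Hence $\epsilon^\star\le3\bar\epsilon$. Now (5.6) with $\lambda=1$ and $h=\pi^2\eta/8$ gives one half of the claim.

**Impossibility.** Put $r_j=\sqrt{(2j-1)\eta/(1+\eta)}$ and $a=\pi/(4(1+\eta))$, and define

$$B(t)=\prod_{j\ge1}\tanh\big(a(r_j-t)\big)\tanh\big(a(r_j+t)\big).$$

The product converges locally uniformly on $|\Im t|<1+\eta$. It is even and bounded by $1$. Since $|\Im\sqrt{z^\mathsf Tz}|\le\|\Im z\|$, the functions

$$f_\pm(z)=\frac{1+\eta}2z^\mathsf Tz\pm\eta^3z_1w(z)B\big(\sqrt{z^\mathsf Tz}\big)$$

are well defined and holomorphic on $\Omega_{1+\eta}$. By (2.2) and (2.4), the Hessian of the second term has norm at most $\eta$ on $\Omega_1$. Also $f_\pm(0)=0$ and $\|\nabla f_\pm(0)\|=\eta^3B(0)/12$. Thus $f_\pm\in\mathcal F$, and $f_\pm>-\eta/2$ on $\mathbb R^n$.

Along each ray from the origin, $f_\pm$ is convex, starts at $0$, and equals $(j-\frac12)\eta$ at radius $r_j$. It is therefore below this threshold before $r_j$ and above it afterwards. So $f_+$ and $f_-$ have the same rounded values everywhere.

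Since $f_-(x)=f_+(-x)$, their minimizers are opposite, and each has norm at least $\eta^3B(0)/36$. Hence $\epsilon^\star\ge\eta^3B(0)/36$. Finally, apply (5.6) to $-\ln B(0)$ with $\lambda=-\frac12$ and $h=\pi^2\eta/(8(1+\eta)^3)$. □

The same pair defeats randomized algorithms with success probability above $1/2$. The procedure that attains the sharp constant is not efficient. Algorithm 1 attains the same order $1/\eta$ in the exponent, whenever its range of $D$ is nonempty.

## 6 Non-convex optimization

Strong convexity guaranteed a supply of crossings. Without it, we need only assume that $f$ is not nearly constant. Some such condition is necessary, because a function whose range lies in one cell reveals nothing beyond that cell.

**Theorem 6.1** (Precision amplification). *Let $\mathcal X\subset\mathbb R^n$ be convex with diameter at most $\Gamma$. Let $f$ be real on $\mathcal X$, and holomorphic with $|f|\le1$ on $\{z\in\mathbb C^n:\operatorname{dist}(z,\mathcal X)<1\}$. Suppose that we are given $p_0,p_1\in\mathcal X$ with $|f(p_0)-f(p_1)|\ge\Delta>0$, and that Assumption 1.2 holds.*

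*There are constants $c,C>0$, depending only on $\Gamma$ and $\Delta$, with the following property. For every $x\in\mathcal X$ and $1\le D\le c/\eta$, the value $f(x)$ can be computed to within $2^{-D}$ from $CD^2$ evaluations at points of $\mathcal X$.*

*Proof.* In this proof, constants depend on $\Gamma$ and $\Delta$. Query $x$, $p_0$ and $p_1$. For small $c$, the answers identify a point $p\in\{p_0,p_1\}$ and an interval of length $\Delta/8$ lying between $f(x)$ and $f(p)$.

The function $F(t)=f(x+t(p-x))$ is holomorphic and bounded by $1$ on $U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/\Gamma\}$. In particular, it is $\Gamma$-Lipschitz on $[0,1]$. Let $\Phi$ map $U$ conformally onto the unit disc, with $\Phi(0)=0$. By compactness, there are $q<1$ and $c_1>0$ such that $|\Phi(t)|\le q$ and $|\Phi(t)-\Phi(t')|\ge c_1|t-t'|$ on $[0,1]$.

Choose $K=O(D)$ with $q^K\le2^{-D-1}$, and divide the interval of values into $2K$ equal pieces. For small $c$, each piece contains a threshold. Taking one from every second piece gives thresholds $\theta_1,\dots,\theta_K$ with $|\theta_j-\theta_l|\ge|j-l|\Delta/(16K)$.

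Bisection needs only a sign change. For $\gamma\le\Delta/(64K)$, it finds $t_j\in(0,1)$ with $|F(t_j)-\theta_j|\le\gamma$ in $O(\log(1/\gamma))$ evaluations. By the Lipschitz bound, the points $z_j=\Phi(t_j)\ne0$ satisfy $|z_j-z_l|\ge c_2|j-l|/K$.

Define

$$B(z)=\prod_{j=1}^K\frac{z-z_j}{1-\bar z_jz},\qquad\lambda_j=-\frac{B(0)}{z_jB'(z_j)}.$$

Integrate $B(0)F(\Phi^{-1}(z))/(zB(z))$ over circles whose radii tend to $1$. The residue theorem gives

$$\Big|F(0)-\sum_j\lambda_jF(t_j)\Big|\le|B(0)|\le q^K.$$

Moreover $|\lambda_j|\le\prod_{l\ne j}2/|z_j-z_l|$, so (2.5) gives $\sum_j|\lambda_j|\le C_1^K$. Hence $\Re\sum_j\lambda_j\theta_j$ is within $q^K+C_1^K\gamma$ of $f(x)$. A tolerance $\gamma=2^{-O(D)}$ makes this at most $2^{-D}$, at a total cost of $O(KD)=O(D^2)$ evaluations. □

Thus every zeroth order method that queries in $\mathcal X$ and tolerates absolute errors $2^{-D}$ runs on the rounded oracle, with an overhead of $O(D^2)$ that is independent of the dimension. For example, the method of [Bel+15] minimizes a convex function to within $\epsilon$ in value under errors of order $\epsilon/n$. Under the hypotheses of Theorem 6.1, it needs a resolution of only order $1/\log(n/\epsilon)$.

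## 7 Future work

Our bounds match when the rounding term in (4.1) dominates. We have not shown that the other term is optimal, and its logarithmic factor may be removable. It also remains to treat unknown thresholds, as in ordinal ratings, and to identify programs with several internal roundings whose jumps can still be decoded.

## A Appendix

**Lemma A.1** (One stage of inexact acceleration). *Let $I\preceq\nabla^2f\preceq\kappa I$ on $\mathbb R^n$, $\|v_0-x^\star\|\le d$ and $y_0=v_0$. For $k=1,\dots,N_\kappa:=\lceil8\sqrt\kappa\rceil-1$, set*

$$v_k=y_{k-1}-\frac1\kappa\big(\nabla f(y_{k-1})+\xi_k\big),\qquad y_k=v_k+\frac{k-1}{k+2}(v_k-v_{k-1}).$$

*If $\|\xi_j\|\le d/72$ for all $j\le k$, then $\|y_k-x^\star\|\le6\sqrt\kappa d$. If this holds for $k=N_\kappa$, the output satisfies $\|v_{N_\kappa}-x^\star\|\le d/2$.*

*Proof.* By [SRB11, Proposition 2] with exact proximal steps,

$$f(v_k)-f(x^\star)\le\frac{2\kappa}{(k+1)^2}\Big(\|v_0-x^\star\|+\frac2\kappa\sum_{j\le k}j\|\xi_j\|\Big)^2.$$

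Since $N_\kappa(N_\kappa+1)\le72\kappa$, the expression in parentheses is at most $2d$. Strong convexity gives $\|v_k-x^\star\|\le4\sqrt\kappa d/(k+1)$ for $k\ge1$. Together with $\|v_0-x^\star\|\le d$, this proves both claims. □
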